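# Enumerating Event Queries from Traces: A Sharp Threshold and Conditional Lower Bounds for Descriptive Subsequence-Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleest-Meißner, Sattler, Schmid, Schweikardt and Weidlich (ICDT 2022) showed how to compute one descriptive subsequence-query with wildcards and gap-size constraints for a sample of traces. Their algorithm takes polynomial time for queries with at most $k$ repeated variables, for every fixed $k$. They asked for an efficient way to produce all descriptive queries.

We study this task over a fixed alphabet of $\sigma\ge2$ types, where the number of traces that a query must match is at most a fixed $r\ge2$. Query length, window size and gap-size constraints are part of the input. The complexity is governed by the number $d=\sigma^r-\sigma$. If $k<d$, there is no output-polynomial algorithm unless P = NP. If $k\ge d$, or if repeated variables are unrestricted, the $N$ descriptive queries can be listed in incremental polynomial time, with total time $(N+1)^{d+1}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, this exponent is optimal up to an absolute constant factor. We also show that, unless P = NP, the possible outputs of the original discovery algorithm cannot be listed in output-polynomial time, even for two binary traces.

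**2012 ACM Subject Classification** Theory of computation → Database query languages (principles); Theory of computation → Problems, reductions and completeness

**Keywords and phrases** event queries, descriptive queries, enumeration complexity, incremental polynomial time

## 1 Introduction

An operator who wants to anticipate failures in a monitored system can collect the event traces that preceded earlier failures and look for a query that they have in common. Kleest-Meißner et al. [12] formalised this task using *subsequence-queries with wildcards and gap-size constraints* (swg-queries). Such a query is a string of event types and variables, together with bounds on the distances between the matched events. It is *descriptive* if it matches enough traces of the sample and no more specific query does. A sample can have several descriptive queries, and they can suggest quite different explanations.

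**Example 1.1.** Let $\mathtt L$ and $\mathtt H$ denote scheduling with low and high priority, and let $\mathtt E$ denote eviction. Consider the traces $\mathtt{LELH}$ and $\mathtt{ELHEH}$, and queries of length three that match consecutive events in both. Up to renaming variables, the descriptive queries are $\mathtt{ELH}$, $\mathtt Lxy$ and $x\mathtt Ex$. Only the last one reveals that an evicted job was rescheduled with unchanged priority.

The algorithm of [12], an adaptation of Shinohara's algorithm [19], returns one descriptive query. It takes polynomial time for the class $\mathbf Q_k$ of queries with at most $k$ repeated variables, for every fixed $k$. Section 3.1 of [12] leaves two enumeration tasks open: listing the outputs of all runs of that algorithm without repetition, and producing all descriptive queries efficiently. The tasks differ because some descriptive queries are not returned by any run.

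We address both tasks. Fix the number $\sigma\ge2$ of types and a bound $r\ge2$ on the number of traces that have to be matched. This covers, in particular, all samples of at most $r$ traces. Let $d=\sigma^r-\sigma$, let $n$ be the input size, and let $N$ be the number of descriptive queries.

- For $k\ge d$, and for the class of all queries, enumeration is possible in incremental polynomial time, with total time $(N+1)^{d+1}n^{O(1)}$ (Theorem 3.1).
- For every $k<d$, there is no output-polynomial algorithm unless P = NP (Theorem 4.5). Thus a restriction that is meant to make discovery tractable can make enumeration intractable.
- Unless P = NP, the outputs of the algorithm of [12] cannot be listed in output-polynomial time, even for two binary traces (Theorem 4.6). This also holds for the class of all queries, although there the larger set of all descriptive queries can be listed in output-polynomial time.
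- For $k\ge d$, the Exponential Time Hypothesis (ETH) implies that the exponent of $N$ is $\Omega(d)$, whatever polynomial in $n$ is allowed. The clique hypothesis excludes polynomial delay for every $(\sigma,r)\ne(2,2)$ (Theorem 4.8 and Corollary 4.9).

All lower bounds hold for samples of exactly $r$ traces, without a window, and with one gap-size constraint that is used for all gaps and permits just two lengths.

Complete sets of queries are computed, in a related query model, by the DISCES algorithms [17], and their maintenance under updates is studied in [18]. We know of no earlier output-sensitive bounds for descriptive swg-queries. The closest results concern maximal common subsequences. Buzzega et al. [4] proved that these cannot be listed in output-polynomial time unless P = NP, when both the alphabet and the number of strings are unbounded. For a fixed number of strings, polynomial delay is possible [4, 6]. Hardness for maximal frequent itemsets [3] also needs an unbounded database. For swg-queries, hardness already occurs with two binary strings.

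Capelli and Strozecki [5] used padded satisfiability problems to show that, under ETH, the exponents of incremental polynomial time form a strict hierarchy. Mary [14] recently gave lower bounds on the dependence on the output size for minimal transversals of hypergraphs of bounded dimension. Theorem 4.8 follows the general plan of hiding a hard question behind a controlled number of easy solutions.

We use several other known ideas: least general generalisations [16], the enumeration of the words of a given length accepted by an automaton [2], and stopping an enumeration algorithm early to solve a decision problem [13]. Day et al. [7] proved hardness of universality and equivalence for the sets of gap-constrained subsequences of given strings. Our reductions need more control over these sets, since unintended subsequences must not create too many descriptive queries. Lemma 4.3 provides this control.

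Section 2 fixes the notation. Section 3 presents the enumeration algorithm, Section 4 proves the lower bounds, and Section 5 discusses consequences and open cases.

## 2 Traces, Queries and Columns

We write $[m]=\{1,\dots,m\}$. Throughout, $\sigma,r\ge2$ are constants, $\Gamma=\{0,\dots,\sigma-1\}$ is the set of *types*, and $d=\sigma^r-\sigma$. Hidden constants and degrees of polynomials may depend on $\sigma$ and $r$. A *trace* is a non-empty word over $\Gamma$, and a *sample* $\mathcal S$ is a finite non-empty set of traces.

Let a length $\ell$, a window size $w$, and gap-size constraints $c=((c_i^-,c_i^+))_{i<\ell}$ be given, where $w$ and the $c_i^+$ may be $\infty$. A map $e\colon[\ell]\to[|t|]$ is *admissible* for a trace $t$ if

$$e(\ell)-e(1)+1\le w\qquad\text{and}\qquad c_i^-\le e(i+1)-e(i)-1\le c_i^+\quad\text{for all }i<\ell .$$

Let $\mathrm{Sub}(t)$ be the set of words $t[e(1)]\cdots t[e(\ell)]$ for admissible $e$.

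Since $(\ell,w,c)$ is given, we identify a *query* with its string $s$ of $\ell$ types and variables. A *substitution* maps variables to types or variables and fixes every type. We write $s\to s'$, and call $s'$ a *specialisation* of $s$, if $h(s)=s'$ for some substitution $h$. The specialisation is *proper* if $s'$ has fewer variables than $s$. Otherwise $s'$ is a renaming of $s$. An *instance* of $s$ is a specialisation without variables.

The query $s$ *matches* $t$ if it has an instance in $\mathrm{Sub}(t)$. Given a support threshold $0<\mathrm{sp}\le1$, we say that $s$ *covers* $\mathcal S$ if it matches at least $\lceil\mathrm{sp}\cdot|\mathcal S|\rceil$ of its traces. If $s\to s'$ and $s'$ covers, then so does $s$.

A variable is *repeated* if it occurs at least twice. The class $\mathbf Q_k$ consists of the queries with at most $k$ repeated variables, and $\mathbf Q_\infty$ is the class of all queries.

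**Definition 2.1.** A query is *descriptive for $\mathbf Q_k$* if it belongs to $\mathbf Q_k$, covers the sample, and has no proper specialisation in $\mathbf Q_k$ that covers the sample.

In [12], descriptiveness is defined by inclusion between the sets of matched traces. For $|\Gamma|\ge2$ the two definitions are equivalent [12, Theorem 2.3 and Remark 3.2].

**Remark 2.2.** Every covering query in $\mathbf Q_k$ has a specialisation that is descriptive for $\mathbf Q_k$. Among its covering specialisations in $\mathbf Q_k$, take one with the fewest variables.

A *column* is an element of $\Gamma^r$. We identify the constant column $(a,\dots,a)$ with the type $a$, and we regard the $d$ non-constant columns as variables. Every word $W$ of $\ell$ columns is then a query. Its instances are the words $f(W)$, where $f$ is a *valuation*, that is, a map $\Gamma^r\to\Gamma$ with $f(a,\dots,a)=a$ for all $a$. The projections $\pi_1,\dots,\pi_r$ are valuations, and $\pi_i(W)$ is the $i$th *row* of $W$.

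**Lemma 2.3.**

(a) If every row of $W$ is an instance of $s$, then $s\to W$.

(b) Let $\lceil\mathrm{sp}\cdot|\mathcal S|\rceil\le r$ and $k\ge d$. Then $\mathbf Q_k$ and $\mathbf Q_\infty$ have the same descriptive queries, and each of them has at most $d$ variables.

*Proof.* (a) If $\pi_i(W)=\mu_i(s)$ for all $i$, map each variable $x$ to the column $(\mu_1(x),\dots,\mu_r(x))$.

(b) Let $s$ be a covering query. Choose witnessing instances in $\lceil\mathrm{sp}\cdot|\mathcal S|\rceil$ traces, and use them as the rows of a word $W$, repeating rows if necessary. Then $W$ covers, and $s\to W$ by (a). So every covering query has a covering specialisation with at most $d$ variables.

Hence a query that is descriptive for $\mathbf Q_\infty$ has at most $d$ variables, and it is descriptive for $\mathbf Q_k$. Conversely, a query with a proper covering specialisation has one with at most $d$ variables, and that one lies in $\mathbf Q_k$. ∎

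## 3 Enumeration of Descriptive $(\ell,w,c)$-Queries

For $k\in\mathbb N\cup\{\infty\}$ we consider the following problem.

**Enumeration Problem** $\mathrm{Enum}(\sigma,r,k)$. Given $\mathcal S$, $\mathrm{sp}$ and $(\ell,w,c)$ with $\lceil\mathrm{sp}\cdot|\mathcal S|\rceil\le r$, list the queries that are descriptive for $\mathbf Q_k$, each exactly once up to renaming.

The number of traces in $\mathcal S$ is not bounded. We write $n$ for the input size and $N$ for the number of outputs, and use the standard notions from [11]. An algorithm is *output-polynomial* if its total time is polynomial in $n$ and $N$. It runs in *incremental polynomial time* if its $i$th output appears within time polynomial in $n$ and $i$. It has *polynomial delay* if the wait for each output is polynomial in $n$. Termination counts as output number $N+1$.

### 3.1 An Algorithm for Classes with $k\ge d$

**Theorem 3.1.** For $d\le k\le\infty$, the problem $\mathrm{Enum}(\sigma,r,k)$ has an algorithm whose $i$th output appears within time $i^{d+1}n^{O(1)}$. Its total time is $(N+1)^{d+1}n^{O(1)}$.

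The algorithm lists the queries by increasing number of variables. In each stage, it uses the earlier outputs to exclude the queries that are too general.

*Proof.* By Lemma 2.3 we may take $k=\infty$ and consider only queries with at most $d$ variables. Call a query *normalised* if its variables, in order of first occurrence, are $x_1,x_2,\dots$.

Stage $j$, for $j=0,\dots,d$, lists the normalised descriptive queries with exactly $j$ variables. Let $\Sigma=\Gamma\cup\{x_1,\dots,x_j\}$, let $\mathcal H$ be the set of substitutions $\Sigma\to\Sigma$, and let $\mathcal D$ be the set of outputs of the earlier stages. The size of $\mathcal H$ is bounded by a constant. By Remark 2.2, a normalised covering query $s$ with $j$ variables is descriptive if and only if

$$h(s)\notin\mathcal D\quad\text{for all }h\in\mathcal H.\tag{1}$$

*An automaton for covering.* The normalised covering queries with $j$ variables are accepted by an acyclic nondeterministic automaton $\mathcal A$ of polynomial size. It first guesses $\lceil\mathrm{sp}\cdot|\mathcal S|\rceil\le r$ distinct traces and, for each of them, a map $\{x_1,\dots,x_j\}\to\Gamma$. While reading the query, it guesses an admissible embedding into each of these traces. For each embedding it needs to remember only the first and the latest position. It also counts the symbols read and the distinct variables seen.

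*An automaton for (1).* We define a deterministic automaton $\mathcal B$. After reading $u\in\Sigma^i$, with $i\le\ell$, its state consists of

- the number $i$,
- the set $F$ of those $h\in\mathcal H$ for which $h(u)$ is a prefix of a member of $\mathcal D$, and
- the word $h(u)$ for each $h\in F$.

The next state is determined by the current state and the next symbol. It can be computed in time $n^{O(1)}$ using a trie for $\mathcal D$. The automaton accepts if $i=\ell$ and $F=\emptyset$.

We count the reachable states with given $i$ and $F$. For $F=\emptyset$ there is at most one. Otherwise, pick any $h_1\in F$. As long as some member of $F$ separates two symbols of $\Sigma$ that none of the maps picked so far separates, pick that member too. Let $h_1,\dots,h_p$ be the resulting list, which depends only on $F$.

The map $h_1$ divides $\Sigma$ into at least $\sigma$ classes, since it fixes the types. Every further map increases the number of classes, and $|\Sigma|=\sigma+j$. Hence $p\le j+1$. For every $h\in F$ and $y\in\Sigma$, the symbol $h(y)$ is determined by $h_1(y),\dots,h_p(y)$. The state is therefore determined by $h_1(u),\dots,h_p(u)$, and each of these words is the length-$i$ prefix of a member of $\mathcal D$. In total, $\mathcal B$ has $O(\ell\,(|\mathcal D|+1)^{j+1})$ reachable states.

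*Listing.* Construct the product of $\mathcal A$ and $\mathcal B$, and mark the states from which an accepting state can be reached. This takes time $(|\mathcal D|+1)^{j+1}n^{O(1)}$. Then search the prefixes $u$ depth-first, maintaining the state of $\mathcal B$ and the set of states of $\mathcal A$ reached on $u$. Enter a prefix only if one of the corresponding product states is marked. This lists every accepted word once, with delay $n^{O(1)}$.

Every stage that starts before the $i$th output has $|\mathcal D|+1\le i$. There are $d+1$ stages, so the bound follows. ∎

### 3.2 Queries without Upper Bounds on Distances

For a bounded number of traces, the table of earlier outputs is unnecessary if distances have no upper bounds.

**Proposition 3.2.** Let $d\le k\le\infty$. On inputs with $|\mathcal S|\le r$, $w=\infty$ and $c_i^+=\infty$ for all $i$, the problem $\mathrm{Enum}(\sigma,r,k)$ can be solved with polynomial delay.

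*Proof.* Under these assumptions, a word lies in $\mathrm{Sub}(t)$ if and only if the greedy leftmost embedding succeeds. In stage $j$, use a deterministic automaton that runs this greedy procedure on $\mu(s)$ for every $t\in\mathcal S$ and every $\mu\colon\{x_1,\dots,x_j\}\to\Gamma$. It also checks that $s$ is normalised and has length $\ell$ and exactly $j$ variables. It stores at most $r\sigma^j$ trace positions, so it has polynomial size.

The instances of $h(s)$ are the words $(\mu\circ h)(s)$. Thus the final state determines, for each $h\in\mathcal H$, whether $h(s)$ covers. Whether $h(s)$ is a proper specialisation depends only on $h$. We can therefore choose the accepting states so that exactly the descriptive queries are accepted, and list these as before. ∎

## 4 The Complexity of the Enumeration Problem

**Question 4.1.** Does Theorem 3.1 extend to $k<d$? Can its exponent $d+1$ be replaced by a constant?

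Under standard assumptions, both answers are negative. The proofs share one construction.

### 4.1 Samples with Prescribed Subsequences

An *edge* is a pair $(\rho,\tau)$ of columns that differ in exactly one row. A *layout* is a sequence of $m\ge1$ *cells*, where cell $j$ carries an edge $(\rho_j,\tau_j)$. Each cell has three possible contents:

$$\mathrm{cell}_j(0)=\tau_j\,\rho_j\,1,\qquad \mathrm{cell}_j(1)=\rho_j\,\tau_j\,1,\qquad \mathrm{cell}_j(2)=\tau_j\,\tau_j\,1 .$$

Let $H$ be a word that lists each of the $d$ non-constant columns once. For $\alpha\in\mathbb Z_3^m$, define

$$W_\alpha=1\;H\;\mathrm{cell}_1(\alpha_1)\cdots\mathrm{cell}_m(\alpha_m).$$

Its length is $\ell=1+d+3m$. A word in $\Gamma^\ell$ is *anchored* if it begins and ends with $1$. Every instance of $W_\alpha$ is anchored.

For words $u_0,u_1,u_2$ of length $\ell$, let

$$\mathrm{Walk}(u_0,u_1,u_2)=\{\,u_{o_1}[1]\cdots u_{o_\ell}[\ell]\;:\;o_j\in\mathbb Z_3,\ o_{j+1}-o_j\in\{0,1\}\,\}.$$

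A *block* is a set of this form with anchored $u_0,u_1,u_2\in\Gamma^\ell$, and it is represented by these three words. All words of a block are anchored. Every singleton consisting of an anchored word is a block.

**Lemma 4.2.** Let $f$ be a valuation, and let $\gamma$ assign values in $\mathbb Z_3$ to some of the cells. Then

$$B(f,\gamma)=\{f(W_\alpha):\alpha\text{ extends }\gamma\}$$

is a block, and its representation is computable in polynomial time.

*Proof.* Let $\gamma^o$ extend $\gamma$ by giving all remaining cells the value $o$. It suffices to show that $\mathrm{Walk}(W_{\gamma^0},W_{\gamma^1},W_{\gamma^2})=\{W_\alpha:\alpha\text{ extends }\gamma\}$, and then to apply $f$.

The three words differ only at the first two positions of unassigned cells. A walk that uses the index $o$ at both positions of such a cell $j$ reads $\mathrm{cell}_j(o)$. A walk that changes from $o$ to $o+1$ between them reads $\mathrm{cell}_j(2)$, $\mathrm{cell}_j(1)$ or $\mathrm{cell}_j(0)$, for $o=0,1,2$ respectively. This proves one inclusion.

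For the other, use the index $\alpha_j$ at the first two positions of cell $j$. Two steps then remain before the next cell begins, and they can change the index by any element of $\mathbb Z_3$. ∎

The next lemma builds a sample in which the words of given blocks are common to all traces, while the rows of the $W_\alpha$ are distributed over the traces.

**Lemma 4.3.** Given a layout and a list of blocks with union $P$, one can compute in polynomial time a number $D$ and a sample of $r$ distinct traces $t_1,\dots,t_r$ with the following properties. Let $\mathrm{sp}=1$, $w=\infty$, $c=((D-1,D),\dots,(D-1,D))$ and $K=\bigcap_i\mathrm{Sub}(t_i)$. Then:

(a) The anchored words in $K$ are exactly the words in $P$.

(b) $|K|\le2\ell(|P|+r\ell)$.

(c) A query $s$ covers the sample if and only if it has an instance in $K$ or $s\to W_\alpha$ for some $\alpha$.

*Proof.* For $i\in[r]$, let $M_i=\{\pi_i(W_\alpha):\alpha\in\mathbb Z_3^m\}$, which is a block by Lemma 4.2. Let $y_i=\pi_i(W_{(2,\dots,2)})$ and

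$$Y=\{\,y_i[1..j]\,0^{\ell-j}: i\in[r],\ 1\le j<\ell\,\}.$$

Let $E_1,\dots,E_p$ list the given blocks and the singletons $\{y\}$ for $y\in Y$. The trace $t_i$ encodes the sequence of sets

$$M_i,\ \{y_i\},\ \{0^\ell\},\ E_1,\ \{0^\ell\},\ E_2,\ \dots,\ \{0^\ell\},\ E_p. \tag{2}$$

Each of these $2p+2$ sets is given in the form $\mathrm{Walk}(u_0,u_1,u_2)$. From the third set on, we use the same representations for all $i$.

*The traces.* Put $D=3\ell(2p+2)$. Divide the numbers $0,\dots,D-1$, called *lanes*, into consecutive *bands* of $3\ell$ lanes, one band for each set in (2). If lane $o$ lies in the band of $\mathrm{Walk}(u_0,u_1,u_2)$, it carries the word $v_o=u_{o\bmod3}$. Define $t_i$, of length $\ell D$, by

$$t_i[(j-1)D+o+1]=v_o[j]\qquad(j\in[\ell],\ 0\le o<D).$$

The words $\pi_1(H),\dots,\pi_r(H)$ are distinct. So the sets $M_i$ are pairwise disjoint and the traces are distinct.

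Write an embedding as $e(j)=(j-1)D+o_j+1$ with integers $o_j$. It is admissible if and only if

$$o_1\ge0,\qquad o_\ell<D,\qquad o_{j+1}-o_j\in\{0,1\}\ \text{ for all }j<\ell .$$

In that case all $o_j$ are lanes, and the embedding reads $v_{o_1}[1]\cdots v_{o_\ell}[\ell]$.

Such a sequence advances by at most $\ell-1$ lanes. This has two consequences. First, every set in (2) is contained in $\mathrm{Sub}(t_i)$, because each walk can be started in one of the first three lanes of its band. Second, an embedding meets at most two consecutive bands. If it stays in one band, it reads a word of that band's set. Otherwise it reads a word $u[1..j]\,u'[j+1..\ell]$, where $u$ and $u'$ belong to two consecutive sets in (2). Here we use that a partial walk can be completed by keeping its index constant.

*The subsequences.* Let $R$ be the set of words read by the embeddings that avoid the first two bands. This set does not depend on $i$, and it contains $P\cup Y$.

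An embedding that starts in the second band reads $y_i$ or a word of $Y$. An embedding that starts in the first band reads a prefix of some $\pi_i(W_\alpha)$, followed by the remaining suffix of $y_i$. This word is again in $M_i$. Indeed, the only cut that needs checking lies between the first two positions of a cell $j$. It leaves $\rho_j\tau_j1$ or $\tau_j\tau_j1$ in that cell, and both are legal contents. We conclude that

$$\mathrm{Sub}(t_i)=M_i\cup R .$$

Since $r\ge2$ and the $M_i$ are disjoint, $K=R$.

*Proof of (a) and (b).* Every word of $R$ arises from some $u\in P\cup Y$ by overwriting a prefix or a suffix, possibly empty, with zeros. Each $u$ gives at most $2\ell$ words, which proves (b). If the overwritten part is non-empty, the result is not anchored. The words of $Y$ are not anchored either, and (a) follows.

*Proof of (c).* The words in $K$ and the queries $W_\alpha$ cover the sample, which gives one direction. Conversely, let $s$ cover the sample and have no instance in $K$. Then, for each $i$, it has an instance $\pi_i(W_{\alpha^i})\in M_i$. The value of cell $j$ affects only the row $i(j)$ in which $\rho_j$ and $\tau_j$ differ. Put $\alpha_j=\alpha_j^{i(j)}$. Then $\pi_i(W_\alpha)=\pi_i(W_{\alpha^i})$ for all $i$, and Lemma 2.3(a) gives $s\to W_\alpha$. ∎

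Call such a sample *$k$-flat* if every covering query in $\mathbf Q_k$ has an instance in $K$.

**Lemma 4.4.** If the sample is $k$-flat, the descriptive queries for $\mathbf Q_k$ are exactly the words in $K$. Otherwise, some descriptive query contains a variable. Consequently, given a bound $N_0\ge|K|$, an algorithm for $\mathrm{Enum}(\sigma,r,k)$ with total time $O((N+1)^an^b)$ can be used to decide $k$-flatness in time $O((N_0+1)^an^b)$.

*Proof.* The covering queries without variables are the words in $K$, and all of them are descriptive. A query that has a variable and an instance in $K$ is not descriptive. This proves the first claim.

If a covering query in $\mathbf Q_k$ has no instance in $K$, then the descriptive specialisation given by Remark 2.2 contains a variable.

Finally, run the enumeration algorithm for the number of steps that its time bound permits for $N_0$ outputs. The sample is $k$-flat if and only if the algorithm terminates within this time and none of its outputs contains a variable. ∎

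We need one more piece of notation. The *weight* of a column is the number of its entries that differ from its first entry. For a non-constant column $\tau$, obtain $\hat\tau$ by replacing the last such entry by the first entry. Then $(\hat\tau,\tau)$ is an edge, $\hat\tau$ has smaller weight than $\tau$, and $\pi_1(\hat\tau)=\pi_1(\tau)$.

### 4.2 Fewer than $d$ Repeated Variables

**Theorem 4.5.** Let $0\le k<d$. Unless P = NP, the problem $\mathrm{Enum}(\sigma,r,k)$ has no output-polynomial algorithm. This holds even if $|\mathcal S|=r$, $\mathrm{sp}=1$, $w=\infty$, and all gap-size constraints equal $(D-1,D)$ for a number $D$ that depends on the input.

We encode a formula $k+1$ times, using a different column for each copy. A query in $\mathbf Q_k$ has to treat the occurrences of one of these columns as independent wildcards, and the corresponding copy then tests the formula.

*Proof.* Let $\varphi$ be a 3-CNF formula with Boolean variables $v_1,\dots,v_\nu$. Order the non-constant columns by non-decreasing weight. Let $T$ consist of the first $k+1$ of them, and let $\tau_0$ be the last member of $T$. For every $\tau\in T$, the column $\hat\tau$ is constant or belongs to $T\setminus\{\tau_0\}$.

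The layout has a cell $(\tau,j)$ with edge $(\hat\tau,\tau)$ for each $\tau\in T$ and $j\in[\nu]$. Let $\mathrm{pos}(\tau,v_j)$ be the first position of this cell, and let $\mathrm{pos}(\tau,\neg v_j)$ be the second. The definition of the cell contents gives the following for a literal $L\in\{v_j,\neg v_j\}$.

- If $\alpha_{(\tau,j)}\in\{0,1\}$ is read as the truth value of $v_j$, then $W_\alpha$ has $\tau$ at $\mathrm{pos}(\tau,L)$ when $L$ is false, and $\hat\tau$ when $L$ is true.
- If $\alpha_{(\tau,j)}=2$, then $W_\alpha$ has $\tau$ at $\mathrm{pos}(\tau,L)$.

The word $z=\pi_1(W_\alpha)$ does not depend on $\alpha$. For $\tau\in T$ and a clause $C$, obtain $z_{\tau,C}$ from $z$ by adding $1$ modulo $\sigma$ at each position in $\{\mathrm{pos}(\tau,L):L\in C\}$. These words are anchored. Apply Lemma 4.3 to the blocks $\{z_{\tau,C}\}$. By part (b) of that lemma, $|K|$ is polynomial in the size of $\varphi$. By Lemma 4.4, it suffices to prove that

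$$\text{the sample is $k$-flat}\iff\varphi\text{ is unsatisfiable.}\tag{3}$$

*Suppose that $\varphi$ is unsatisfiable.* By Lemma 4.3(c), we need only consider a query $s\in\mathbf Q_k$ with $h(s)=W_\alpha$ for some $h$ and $\alpha$. Since $|T|=k+1$, some $\tau\in T$ is not the image of a repeated variable of $s$. Wherever $W_\alpha$ has $\tau$, the query $s$ therefore has a variable that occurs only once. The word $z=\pi_1(h(s))$ is an instance of $s$, and it remains one after arbitrary changes at these positions.

Read the values $\alpha_{(\tau,1)},\dots,\alpha_{(\tau,\nu)}$ as a truth assignment, treating $2$ as false. It falsifies some clause $C$. Then $W_\alpha$ has $\tau$ at $\mathrm{pos}(\tau,L)$ for all $L\in C$. Hence $z_{\tau,C}\in K$ is an instance of $s$.

*Suppose that $\varphi$ is satisfiable.* Fix a satisfying assignment, and let $\alpha_{(\tau,j)}$ be the value of $v_j$, for every $\tau\in T$. Obtain $s$ from $W_\alpha$ by replacing each occurrence of $\tau_0$ by its own new variable. Non-constant columns outside $T$ occur only once, in $H$. So all repeated variables of $s$ lie in $T\setminus\{\tau_0\}$, and $s\in\mathbf Q_k$. Since $s\to W_\alpha$, it covers the sample.

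Assume that $s$ has an instance $\mu(s)\in K$. This instance is anchored, so it equals some $z_{\tau,C}$. Choose a true literal $L\in C$. At $\mathrm{pos}(\tau,L)$, both $W_\alpha$ and $s$ have the symbol $\hat\tau\ne\tau_0$.

We claim that $\mu(\hat\tau)=\pi_1(\hat\tau)$. This is clear if $\hat\tau$ is a type. Otherwise $\hat\tau$ also occurs in $H$, where $z_{\tau,C}$ agrees with $z$, and the claim follows. Thus $\mu(s)$ agrees with $z$ at $\mathrm{pos}(\tau,L)$, whereas $z_{\tau,C}$ does not. This contradiction proves (3). ∎

We turn to the discovery algorithm of [12] for a class $\mathbf Q_k$, started from the most general query $x_1\cdots x_\ell$. It visits the variables in an arbitrary order. The current variable may be replaced by a type, or by a variable that was visited earlier and kept, provided that the result is a covering query in $\mathbf Q_k$. If such replacements exist, the algorithm performs an arbitrary one of them. Otherwise it keeps the variable. Call a query *reachable* if it is the final query of some run.

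**Theorem 4.6.** Let $k\in\mathbb N\cup\{\infty\}$. Unless P = NP, the reachable queries for $\mathbf Q_k$ cannot be listed in time polynomial in $n$ and their number, even for two binary traces and $\mathrm{sp}=1$.

*Proof.* Use the sample that the previous proof constructs for $\sigma=r=2$ and the class $\mathbf Q_0$, and run the discovery algorithm for $\mathbf Q_k$ on it.

If $\varphi$ is unsatisfiable, the sample is $0$-flat. We show by induction that every step of every run inserts a type. If all earlier steps did, the current query covers the sample and has no repeated variable. It therefore has an instance in $K$, so some type can be inserted. No variable has been kept, so no other kind of replacement is available. Hence all reachable queries lie in $K$.

If $\varphi$ is satisfiable, some covering query $s\in\mathbf Q_0$ has no instance in $K$. Consider a run that first visits the positions where $s$ has a type and inserts these types. All intermediate queries cover the sample and lie in $\mathbf Q_0$, so these steps are allowed. They produce a renaming of $s$. The final query is a covering specialisation of $s$, and it therefore contains a variable.

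Since $|K|$ is polynomial, stopping an output-polynomial listing algorithm as in Lemma 4.4 distinguishes the two cases in polynomial time. ∎

**Example 4.7.** In this construction, take the formula $v_1\wedge\neg v_1$ over $\nu$ Boolean variables, so that $\ell=3\nu+3$. At most $|K|\le4\ell(\ell+1)$ queries are reachable.

No $W_\alpha$ has an instance in $K$. Such an instance would be some $z_{\tau,C}$, but the only instance of $W_\alpha$ that agrees with $z$ on the positions of $H$ is $z$ itself. By Lemma 4.3(c), a covering specialisation of $W_\alpha$ therefore specialises to some $W_\beta$. It thus has $d$ variables and is not proper. So all $3^\nu$ queries $W_\alpha$ are descriptive for $\mathbf Q_\infty$, and no two of them are renamings of each other because they share $H$. The reachable queries form an exponentially small fraction, in $\ell$, of the descriptive ones.

### 4.3 At Least $d$ Repeated Variables

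Let $d^*=\max\{d,3\}$. If $(\sigma,r)=(2,2)$, then $d^*=3$. In all other cases $d^*=d\ge6$.

**Theorem 4.8.** Let $d\le k\le\infty$. Suppose that $\mathrm{Enum}(\sigma,r,k)$ can be solved in total time $O((N+1)^an^b)$ for constants $a,b\ge0$, even if only on inputs restricted as in Theorem 4.5. Then there is a constant $b'$ such that, for every fixed $\kappa\ge3$, the existence of a $\kappa$-clique in a graph with $\nu$ vertices can be decided in time

$$O\big(\nu^{\,2a\kappa/d^*+b'}\big).$$

Here $W_\alpha$ encodes a candidate clique. Suitable instances of $W_\alpha$ retain only about $2\kappa/d^*$ of its vertices. Every wrong candidate has such an instance that exhibits the error, and we place all these instances in $K$.

*Proof.* A valuation $f$ *sees* an edge $(\rho,\tau)$ if $f(\rho)\ne f(\tau)$. If $f$ sees the edge of a cell, it maps the three contents of that cell to distinct words. Otherwise it maps them to the same word. Moreover, $f(H)$ determines $f$. Therefore

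$$f(W_\alpha)=f'(W_\beta)\iff f=f'\text{ and }\alpha,\beta\text{ agree on all cells whose edge $f$ sees.}\tag{4}$$

Let $G$ be a graph with $\nu\ge2$ vertices, and let $\lambda=\lceil\log_3\nu\rceil$. After adding isolated vertices, its vertex set is $\mathbb Z_3^\lambda$, which has size at most $3\nu$. Put $g=\lceil\kappa/d^*\rceil$. In what follows, "edge" always means a pair of columns.

*Step 1: A system of constraints.* We express the existence of a $\kappa$-clique by binary constraints on at most $2\kappa$ unknowns, which range over $\mathbb Z_3^\lambda$. Each unknown is assigned an edge from a set $\mathcal E$, so that the following hold.

(i) Each edge is assigned to at most $g$ unknowns.

(ii) For each constraint there is a valuation that sees the edges of both its unknowns and sees at most two edges of $\mathcal E$.

Suppose first that $(\sigma,r)\ne(2,2)$. Let $\mathcal E$ consist of the $d$ edges $(\hat\tau,\tau)$. Take $\kappa$ unknowns, require them to be pairwise adjacent in $G$, and distribute them evenly over $\mathcal E$. For a set $A$ of non-constant columns, define a valuation by induction on the weight:

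$$f_A(\tau)=\begin{cases}f_A(\hat\tau)+1\bmod\sigma&\text{if }\tau\in A,\\ f_A(\hat\tau)&\text{otherwise.}\end{cases}$$

It sees $(\hat\tau,\tau)$ exactly if $\tau\in A$. The sets $A$ of size at most two give (ii).

Now let $\sigma=r=2$. Let $\mathcal E$ consist of

$$e_1=(00,01),\quad e_2=(01,11),\quad e_3=(00,10),\quad e_4=(10,11).$$

Each valuation sees exactly one of $e_1,e_2$ and exactly one of $e_3,e_4$, and all four combinations occur. Split $\kappa$ unknowns into groups $U_1,U_2,U_3$ of size at most $g$, and add a group $U_4$ containing a copy of each unknown in $U_1$. Assign $e_i$ to the unknowns in $U_i$. Require each copy to equal its original. Require adjacency within each of $U_1,U_2,U_3$, and also between $U_1$ and $U_3$, between $U_2$ and $U_3$, and between $U_2$ and $U_4$. Then (i) and (ii) hold.

In both cases, the system has a solution if and only if $G$ has a $\kappa$-clique.

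*Step 2: The sample.* Give each unknown $\lambda$ cells, all carrying its edge. The vectors $\alpha$ are then exactly the assignments to the unknowns.

For each constraint, fix a valuation $f$ as in (ii). For each pair of values that violates the constraint, let $\gamma$ assign these values to the cells of its two unknowns, and take the block $B(f,\gamma)$. Apply Lemma 4.3 to these $O(\kappa^2\nu^2)$ blocks, and let $P$ be their union. We claim that

$$W_\alpha\text{ has an instance in }K\iff\alpha\text{ violates a constraint.}\tag{5}$$

If $\alpha$ violates a constraint, it extends the corresponding $\gamma$, and $f(W_\alpha)\in B(f,\gamma)\subseteq K$.

Conversely, let $f'(W_\alpha)\in K$. This word is anchored, so it lies in one of the chosen blocks $B(f,\gamma)$. It thus equals $f(W_\beta)$ for an extension $\beta$ of $\gamma$. By (4) and (ii), $\alpha$ agrees with $\beta$ on all cells assigned by $\gamma$. So $\alpha$ violates the constraint, and (5) is proved.

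If there is no solution, then (5) and Lemma 4.3(c) show that the sample is $k$-flat. If $\alpha$ is a solution, then $W_\alpha$ is a covering query in $\mathbf Q_d\subseteq\mathbf Q_k$ with no instance in $K$. Hence the sample is $k$-flat if and only if $G$ has no $\kappa$-clique.

*Step 3: The running time.* There are $\sigma^d$ valuations. For each one that we used, $f(W_\alpha)$ depends on at most $2g$ unknowns, by (i), (ii) and (4). Thus

$$|P|\le\sigma^d(3\nu)^{2g}.$$

For fixed $\kappa$ we have $\ell=O(\log\nu)$, so Lemma 4.3(b) gives a bound $N_0=O(\nu^{2g+1})$ on $|K|$. The construction time and $n$ are $(\kappa\nu)^{O(1)}$, with an exponent independent of $\kappa$. Since $2g+1\le2\kappa/d^*+3$, Lemma 4.4 yields the stated running time, with $b'$ independent of $\kappa$. ∎

We apply this reduction under two hypotheses. ETH [9] states that, for some $\eta>0$, 3-SAT with $m$ variables cannot be decided in time $O(2^{\eta m})$. By [10], it implies that there is a $\delta>0$ such that 3-colourability of graphs with $m$ vertices cannot be decided in time $O(3^{\delta m})$.

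The algorithm of Nešetřil and Poljak [15] detects $\kappa$-cliques in time $\nu^{\omega\kappa/3+O(1)}$, where $\omega\ge2$ is the exponent of matrix multiplication. The *clique hypothesis* (see [1]) states that the coefficient $\omega/3$ cannot be lowered.

**Corollary 4.9.** Let $d\le k\le\infty$, and suppose that $\mathrm{Enum}(\sigma,r,k)$ can be solved in total time $(N+1)^an^{O(1)}$.

(a) Under ETH, $a\ge\varepsilon d$, where $\varepsilon>0$ is independent of $\sigma$, $r$ and $k$. In particular, polynomial delay is impossible when $d>1/\varepsilon$.

(b) Under the clique hypothesis, $a\ge\omega d^*/6\ge d/3$. In particular, polynomial delay is impossible for every $(\sigma,r)\ne(2,2)$. If $\omega>2$, it is also impossible for $(\sigma,r)=(2,2)$.

*Proof.* (a) We use the standard reduction from colouring to cliques (see [8]). Split the $m$ vertices of a graph into $\kappa$ parts of size at most $\lceil m/\kappa\rceil$. Form a new graph whose vertices are the proper 3-colourings of single parts, and join compatible colourings of different parts. It has $O(3^{m/\kappa})$ vertices, and it has a $\kappa$-clique if and only if the original graph is 3-colourable.

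We may assume $b'\ge3$, which covers the time to build this graph. Theorem 4.8 then decides 3-colourability in time $O(3^{(2a/d^*+b'/\kappa)m})$. Since $\kappa$ can be arbitrarily large, $2a/d^*\ge\delta$. Take $\varepsilon=\delta/2$.

(b) Theorem 4.8 and the hypothesis give $2a/d^*\ge\omega/3$.

The statements about delay follow because polynomial delay gives total time $(N+1)n^{O(1)}$. ∎

## 5 Consequences and Concluding Remarks

Table 1 collects the bounds.

**Table 1.** Enumeration for fixed $\sigma,r\ge2$ and $d=\sigma^r-\sigma$.

| Queries to be listed | Upper bound | Lower bound |
|---|---|---|
| Descriptive, $k<d$ | – | Not output-polynomial unless P = NP |
| Descriptive, $k\ge d$ | $(N+1)^{d+1}n^{O(1)}$, incrementally | Exponent at least $\varepsilon d$ under ETH, and at least $d/3$ under the clique hypothesis |
| Descriptive, $k\ge d$, at most $r$ traces, no upper bounds on distances | Polynomial delay | – |
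| Reachable, any $k$, two binary traces | – | Not output-polynomial unless P = NP |

For finding one descriptive query, the analysis in [12] identifies matching as the bottleneck. Enumeration has a further source of hardness, since our lower bounds apply to classes whose matching problem is in P. For instance, [12] suggests seven repeated variables and fifteen types as practically reasonable limits. With seven repeated variables, Theorem 4.5 already applies to two traces over four types, where $d=12$.

Raising $k$ to $d$ restores output-polynomial time, but it need not shorten the computation. As Example 4.7 shows, the number of descriptive queries can grow exponentially when the restriction is lifted. The gain is that a long computation is then always accompanied by a large output.

Several cases remain open. Under the clique hypothesis, the best exponent of $N$ lies between $d/3$ and $d+1$, and we have not determined it. For two binary traces and $k\ge2$, our argument against polynomial delay needs $\omega>2$. Finally, our reductions use minimum gap lengths that grow with the input. We do not know whether the same threshold appears when all gaps have constant length, or when the only constraint is a global window.
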